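\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Worst-Case Ising Models on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel and Sly gave a polynomial time sampler for the ferromagnetic Ising model on the Erd\H{o}s-R\'enyi graph $G(n,d/n)$ which works for all external fields and all couplings of size at most $\beta$, provided $d\tanh\beta<1$. This is the uniqueness threshold. Beyond it Gibbs sampling is slow, and on worst-case graphs approximate counting with signed couplings is NP-hard. We ask when the problem becomes hard if the graph is random and an adversary chooses the model after seeing it.

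We show that the relevant quantity is the Kesten-Stigum parameter $d\tanh^2\beta$. If it is below an absolute constant, then with high probability there is an FPRAS and a polynomial time sampler for \emph{every} Ising model on $G(n,d/n)$ with couplings in $[-\beta,\beta]$ and arbitrary fields. This moves the tractable range from $\beta\asymp1/d$ to $\beta\asymp1/\sqrt d$. If $d\tanh^2\beta>1$, then approximating the partition function within a factor $\exp(n^{1-\gamma})$ is NP-hard under randomized reductions, for every $\gamma>0$. This holds even for the antiferromagnet and the $\pm\beta$ spin glass, where the adversary chooses only the field.

When all but a small constant fraction of the spins are fixed, we find the threshold exactly. For every $d>1$ the problem is tractable if $d\tanh^2\beta<1$ and NP-hard if $d\tanh^2\beta>1$.
\end{abstract}

\section{Introduction}

On graphs of maximum degree $\Delta$, the complexity of the Ising model with couplings in $[-\beta,\beta]$ is decided by uniqueness on the regular tree. The partition function can be approximated when $(\Delta-1)\tanh\beta<1$ \cite{Weitz,ZLB}, and this is NP-hard when $(\Delta-1)\tanh\beta>1$ \cite{SS,GSV}. Mossel and Sly \cite{MS09} showed that on $G(n,d/n)$ the algorithm needs only $d\tanh\beta<1$, although the degrees are unbounded. In their theorem only the graph is random. The couplings and fields may depend on it in any way, as they do when fields record observations or result from conditioning.

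They conjectured that $d\tanh\beta=1$ is the threshold for Gibbs sampling, and this is now known \cite{MS13}. It does not follow that the sampling problem is hard there, since the known reductions build special graphs. In this paper we show that the randomness of the graph alone keeps all Ising models tractable far beyond uniqueness. We also show that it cannot do so beyond the reconstruction threshold $d\tanh^2\beta=1$ \cite{KS,EKPS}.

The rest of this section contains the definitions, the results, a discussion of earlier work and an outline of the arguments. The proofs are in Section~\ref{sec:proofs}.

\subsection{The Ising Model}

\begin{definition}
The Ising model on $G=(V,E)$ with couplings $J$ and field $h$ is the distribution on $\{\pm1\}^V$ given by
\[
P(\sigma)=\frac1Z\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v}h_v\sigma_v\Big).
\]
It is \emph{$\beta$-bounded} if $|J_{uv}|\le\beta$ for all edges. The \emph{antiferromagnet} has $J\equiv-\beta$. The \emph{spin glass} has independent uniform couplings in $\{\pm\beta\}$.
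\end{definition}

We write $\theta=\tanh\beta$ throughout. Conditioning a $\beta$-bounded model on the spins outside a set $S$ gives a $\beta$-bounded model on the induced subgraph $G[S]$.

\subsection{Approximate Counting and Sampling}

An \emph{FPRAS} estimates $\log Z$ within $\pm\delta$, with probability at least $3/4$, in time polynomial in $1/\delta$ and the input length. An \emph{FPTAS} does so deterministically. A \emph{sampler} runs within the same time bound and has output within total variation distance $\delta$ of $P$. Inputs and the parameters $d,\beta$ are rational. Computations with real numbers are carried out to polynomially many bits, and we do not track the rounding errors.

\subsection{Erd\H{o}s-R\'enyi Random Graphs}

In $G(n,d/n)$ each pair of vertices is an edge independently with probability $d/n$. We fix $d$ and $\beta$ and let $n\to\infty$. An algorithm works \emph{with high probability} for a class of models if there is a set of graphs of probability $1-o(1)$ on each of which it works for all models in the class. The algorithm and the exponent of its running time may depend on $d$ and $\beta$.

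Paths are self-avoiding and directed, and $|p|$ is the number of edges of the path $p$. We write $E(S)$ for the set of edges inside $S$.

\subsection{Our Results}

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ with the following property. If $d\ge1$ and
\[
d\tanh^2\beta<c,
\]
then with high probability there is an FPRAS and a sampler for all $\beta$-bounded Ising models on $G(n,d/n)$.
\end{theorem}

For large $d$ this covers models with several phases, on which Gibbs sampling takes exponential time. The next theorem shows that the range of $\tanh\beta$ is optimal up to a constant factor.

\begin{theorem}\label{thm:hard}
Let $\gamma>0$ and
\[
d\tanh^2\beta>1 .
\]
Let $J$ be the antiferromagnet or the spin glass on $G=G(n,d/n)$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial time algorithm which, with high probability over $(G,J)$, estimates $\log Z$ within $\pm n^{1-\gamma}$ for all fields $h$.
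\end{theorem}

The hard instances fix most of the spins. For such instances the threshold is exact at every degree.

\begin{theorem}\label{thm:sharp}
Let $d>1$ and $G=G(n,d/n)$.
\begin{itemize}
\item[(a)] If $d\tanh^2\beta<1$, there is $\eps>0$ such that with high probability there is an FPTAS and a sampler for all $\beta$-bounded models on all $G[S]$ with $|S|\le\eps n$.
\item[(b)] If $d\tanh^2\beta>1$ and $\gamma>0$, there is $a>0$ such that the following holds for the antiferromagnet and for the spin glass. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial time algorithm which, with high probability, estimates $\log Z$ within $\pm n^{1-\gamma}$ for the zero field model on all $G[S]$ with $|S|\le n^{1-a}$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:alg} rests on a spectral property of random graphs. It says that adversarial weights can create only a bounded number of outlying eigenvalues.

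\begin{theorem}\label{thm:rank}
There is an absolute constant $C_0$ such that for $d\ge5$ the following holds with high probability. Let $J$ be any symmetric matrix with entries in $[-1,1]$, supported on the edges of a subgraph of $G(n,d/n)$ of maximum degree $\Delta$. Then at most $2e^d$ eigenvalues of $J$ exceed $C_0\sqrt\Delta$ in absolute value.
\end{theorem}

\subsection{Related Work and Open Problems}

Ferromagnets whose fields all have the same sign admit an FPRAS on every graph \cite{JS}. With mixed fields the problem is \#BIS-hard on general graphs \cite{GJ}. For arbitrary couplings and fields on $G(n,d/n)$, the best condition we know of in the literature is $d\tanh\beta<1$. It comes from Weitz's algorithm \cite{Weitz}, as analysed in \cite{MS09}; see also \cite{ZLB,SSSY}.

Lower temperatures have been reached when the couplings are prescribed or random. A small spectral norm implies rapid mixing for all fields \cite{BB,EKZ}. Koehler, Lee and Risteski \cite{KLR} allow a bounded number of large eigenvalues, which covers uniform couplings on regular expanders. Liu, Mohanty, Rajaraman and Wu \cite{LMRW} handle the large degrees of $G(n,d/n)$ and prove rapid mixing for the spin glass up to $\beta\approx0.18/\sqrt d$. Recent algorithms reach the reconstruction threshold, or its mean field analogue, for particular models. These include the antiferromagnet on random regular graphs \cite{BHLLR}, the Sherrington-Kirkpatrick model \cite{DHMR} and colorings \cite{GZ}. Theorem~\ref{thm:alg} assumes nothing about the couplings except their size.

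The reductions of \cite{Sly,SS,GSV} use random graphs as gadgets and then wire the gadgets together by hand. Hardness under spectral conditions \cite{GKK} also uses constructed interactions. In Theorem~\ref{thm:hard} the graph and the couplings are an unmodified random sample.

The main question we leave open is the best constant $c$ in Theorem~\ref{thm:alg}. Our constant is small, so the theorem improves on \cite{MS09} only for large $d$, and we do not know whether $c=1$ is possible. The exponent of our running time grows exponentially in $d$, which is unlikely to be necessary.

\subsection{Proof Technique}

\begin{itemize}
\item A small subgraph of $G(n,d/n)$ can be oriented so that its paths consist of long climbs and descents. A climb is forced, while a descent has about $d$ choices per step. Reversing a path exchanges the two, and averaging over both directions shows that the number of paths grows at rate about $\sqrt d$. Weitz's algorithm then gives Theorem~\ref{thm:sharp}(a). For related spectral bounds on small subgraphs of regular expanders see \cite{Kahale,HMMP}.

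\item Many large eigenvalues of $J$ would give a spread out family of unit vectors with large squared inner products along edges. Squaring removes the signs of $J$. We round each vector to about $d$ bits and exclude the resulting labelings by a union bound, in the spirit of the entropy inequalities of \cite{BS}. This gives Theorem~\ref{thm:rank}.

\item For Theorem~\ref{thm:alg} we separate the edges near high degree vertices from the bulk, as in \cite{LMRW}, using a variant of the path density of \cite{MS09}. These edges lie in a small subgraph, so the first step applies to them. By the second step the bulk is a matrix of small norm plus one of bounded rank. We add these two parts by the methods of \cite{BB} and \cite{KLR}.

\item For hardness we grow many disjoint trees of depth $\ell$ inside $G$, and keep some of the edges which happen to join their leaves. Two trees are joined by about $d^{2\ell}/n$ edges, each of which couples their roots with strength about $\theta^{2\ell}$. When $d\theta^2>1$, a group of trees on only about $n(d\theta^2)^{-\ell}$ vertices can therefore order. So $G$ has room for polynomially many groups, and their phases encode MAX-CUT as in \cite{Sly}. Trees joined at the leaves were used in \cite{AGS} to build localized eigenvectors. We compute the free energy using a quadratic coupling of two replicas, an idea from \cite{GT}.
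\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{The Tree of Self-Avoiding Walks}

We begin with the known facts that we take from \cite{Weitz,MS09}.

\begin{lemma}\label{lem:weitz}
Consider $\beta$-bounded models on a graph $H$ with at most $n$ vertices.
\begin{itemize}
\item[(a)] $|\Cov(\sigma_u,\sigma_v)|\le\sum_p\theta^{|p|}$, where the sum is over the paths from $u$ to $v$.
\item[(b)] Fix $C$ and $b\ge1$ with $b\theta<1$. If $H$ has at most $n^Cb^t$ paths of length $t$ for every $t$, then there is an FPTAS and a sampler.
\end{itemize}
\end{lemma}

\begin{proof}
Weitz's identity \cite{Weitz} holds for all two-spin systems; see \cite{ZLB}. It says that the marginal of $v$, given some fixed spins, equals the marginal of the root in the tree of self-avoiding walks from $v$. Couplings, fields and fixed spins are copied from $H$, and a walk which closes a cycle ends in a leaf whose spin is fixed by a rule depending only on the walk.

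On a tree, flipping one fixed spin at depth $t$ changes the marginal of the root by at most $\theta^t$, whatever the fields. For nonnegative couplings this is \cite[Lemma 4.1]{BKMP}, and on a tree the signs can be removed by relabeling spins. Flipping the copies of $u$ one at a time gives (a).

For (b), truncation at depth $t$ gives any conditional marginal within $n^C(b\theta)^t$, in time $n^{O(1)}b^t$. Take $t$ to be a large multiple of $\log(n/\delta)$. Drawing the spins in turn gives a sampler. Giving each spin in turn its more likely value yields the probability of one configuration, and hence $Z$.
\end{proof}

\subsection{Some Properties of Random Graphs}

\begin{lemma}\label{lem:sparse}
Let $d\ge1$ and $0<\eta\le1$. With high probability $|E(S)|\le(1+\eta)|S|$ for all $S$ with $|S|\le(11d^2)^{-1/\eta}n$.
\end{lemma}

\begin{proof}
The probability that some set of size $s$ fails is at most
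\[
\Big(\frac{en}s\Big)^s\Big(\frac{eds}{2n}\Big)^{(1+\eta)s}\le\Big(\frac{e^3d^2}4\Big(\frac sn\Big)^\eta\Big)^s .
\]
This is at most $2^{-s}$ in the given range, and tends to zero for each fixed $s$.
\end{proof}

For a path $p$, let $B_j(p)$ be the set of vertices within distance $j$ of $p$ in $G$. Put
\[
\Psi_r(p)=\sum_{j=1}^r d^{-j}|B_j(p)|,\qquad A=16\Big(\frac d{d-1}\Big)^2 .
\]
Call $v$ \emph{good} if $\Psi_1(p)\le A(|p|+1)$ for every path $p$ starting at $v$, and \emph{bad} otherwise. Good vertices have degree at most $Ad$.

\begin{lemma}\label{lem:growth}
Let $d>1$ and $r\ge1$. With high probability:
\begin{itemize}
\item[(a)] every path satisfies $\Psi_r(p)\le Ar(|p|+1+\log n)$;
\item[(b)] at most $4de^{-3d/2}n$ vertices are bad or adjacent to a bad vertex.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=d/(d-1)$, fix $j\ge1$ and put $s=d^{1-j}/(4q^2)$. Let $Y_i$ be the total size of generations $0,\dots,i$ of a branching process with $\mathrm{Bin}(n,d/n)$ offspring, and let $\psi_i=\log\E e^{sY_i}$. Then $\psi_0=s$ and $\psi_i\le s+d(e^{\psi_{i-1}}-1)$.

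We claim that $\psi_i\le2qsd^i$ for $i\le j$. If this holds below $i$, then $\sum_{l<i}\psi_l\le2q^2sd^{j-1}=1/2$. Using $e^x-1\le x(1+x)$ and iterating, we get $\psi_i\le qsd^i\prod_{l<i}(1+\psi_l)\le2qsd^i$. This proves the claim, and in particular $\psi_j\le d/2$.

Given that a path $p$ of length $t$ is present, $|B_j(p)|$ is dominated by a sum of $t+1$ independent copies of $Y_j$. So for $y\ge t+1$ the conditional probability that $|B_j(p)|>Ad^jy$ is at most $e^{-4dy+(t+1)d/2}\le e^{-3dy}$. The expected number of paths of length $t$ from a vertex is at most $d^t\le e^{dt}$. Taking $y=t+1+\log n$ proves (a).

Taking $y=t+1$ shows that a vertex is bad with probability at most $2e^{-3d}$. Having a violating path of length at most $t_0$ is a property of a ball of bounded radius, so the fraction of such vertices concentrates. Longer paths account for an expected fraction at most $e^{-2dt_0}$. As $t_0$ is arbitrary, with high probability at most $3e^{-3d}n$ vertices are bad. Also $\sum_v\deg(v)^2\le3d^2n$ with high probability, and (b) follows by Cauchy-Schwarz.
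\end{proof}

\subsection{Counting Paths in Small Subgraphs}

\begin{lemma}\label{lem:orient}
Let $r\ge1$. Suppose that every set of $s$ vertices of $H$ spans at most $(1+\frac1{6r+3})s$ edges. Then we can declare a matching of $H$ \emph{special} and orient all other edges so that:
\begin{itemize}
\item[(i)] each vertex has at most one out-neighbor, called its parent;
\item[(ii)] on any path, two special edges are separated by at least $r$ other edges.
\end{itemize}
\end{lemma}

\begin{proof}
We delete vertices in stages. If some vertex has degree at most one, orient its edge (if any) away from it and delete it. If some component is a cycle, orient it cyclically and delete it.

Otherwise, let the current graph have $s$ vertices and $e\ge s$ edges. Suppressing the vertices of degree two leaves a multigraph of minimum degree at least three, which has at most $3(e-s)\le s/(2r+1)$ edges. One of these stands for at least $2r+1$ original edges, so there are $2r$ consecutive vertices of degree two. Declare the middle edge among them special, orient their other edges away from the middle, and delete them.

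Property (i) is clear. It implies that a path without special edges first climbs from child to parent and then descends. For (ii), consider the stretch between two consecutive special edges of a path. Call its ends $x$ and $x'$, where $x$ was deleted at an earlier stage. A parent is never deleted before its child, so the top of the stretch was deleted no earlier than $x'$. It is therefore not one of the $2r$ vertices deleted with $x$, and so lies at least $r$ steps above $x$.
\end{proof}

\begin{proposition}\label{prop:paths}
Let $H\subset G$ satisfy the hypothesis of Lemma~\ref{lem:orient}, and let $t\ge1$ and $D\ge0$. Let $\mathcal P$ be the set of paths $p=(p_0,\dots,p_t)$ in $H$ with $\Psi_r(p)\le Ar(t+1)+D$. Then for all $f\in\mathbb R^V$,
\[
\sum_{p\in\mathcal P}|f(p_0)f(p_t)|\le e^D(8Ar^2)^{5+4t/r}\,d^{t/2}\,|f|^2 .
\]
\end{proposition}

\begin{proof}
We cut each path into \emph{pieces}. Each special edge is a piece. Each maximal climb or descent is cut, starting from its top, into pieces of length $r$ and possibly one shorter piece. There are at most $1+t/r$ special edges and at most $4+2t/r$ maximal climbs and descents. So there are at most $m=\lfloor5+4t/r\rfloor$ pieces. The \emph{pattern} of $p$ lists the type and length of each piece. There are at most $(2r+2)^m$ patterns.

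Let $n_j(x)$ be the number of vertices whose $j$th ancestor is $x$. Give a climbing or descending piece with top $x$ and length $j$ the weight $n_j(x)$. Let $w(p)$ be the product of the weights of the descending pieces of $p$. Given its first vertex $x$ and its length $j$, a climbing or special piece is determined, and a descending piece has at most $n_j(x)$ choices. Summing over one pattern at a time, we get for every $u$
\begin{equation}\label{eq:kraft}
\sum_{p\in\mathcal P:\,p_0=u}\frac1{w(p)}\le(2r+2)^m .
\end{equation}

Let $\bar p$ be the reversal of $p$. Then $w(p)w(\bar p)$ is the product of the weights of all the non-special pieces. A vertex has at most one $j$th ancestor, so $\sum_{x\in p}n_j(x)\le|B_j(p)|$. A vertex is the top of at most two pieces. Hence the numbers $n_j(x)/d^j$ attached to the pieces sum to at most $2\Psi_r(p)$. By the arithmetic-geometric mean inequality and $m\ge(t+1)/r$,
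\begin{equation}\label{eq:ww}
w(p)w(\bar p)\le d^t\Big(1+\frac{2\Psi_r(p)}m\Big)^m\le d^t(3Ar^2)^me^{2D}.
\end{equation}
Finally,
\[
|f(p_0)f(p_t)|\le\frac{\sqrt{w(p)w(\bar p)}}2\Big(\frac{f(p_0)^2}{w(p)}+\frac{f(p_t)^2}{w(\bar p)}\Big).
\]
Sum over $\mathcal P$, which is closed under reversal, and apply \eqref{eq:ww} and \eqref{eq:kraft}.
\end{proof}

\begin{proof} (Theorem~\ref{thm:sharp}(a))
Choose $r$ so large that $b=\sqrt d\,(8Ar^2)^{4/r}$ satisfies $b\theta<1$, and let $\eps=(11d^2)^{-(6r+3)}$. By Lemma~\ref{lem:sparse}, Proposition~\ref{prop:paths} applies to every $G[S]$ with $|S|\le\eps n$. By Lemma~\ref{lem:growth}(a), the choice $D=Ar\log n$ includes all paths. Taking $f\equiv1$ shows that $G[S]$ has at most $n^{O(1)}b^t$ paths of length $t$. Now apply Lemma~\ref{lem:weitz}(b).
\end{proof}

\subsection{Eigenvalues of Weighted Subgraphs}

\begin{lemma}\label{lem:vectors}
There is an absolute constant $C$ such that for $d\ge5$ the following holds with high probability. For every $S\subset V$ and all unit vectors $(x_u)_{u\in S}$, with $\rho_{uv}=x_u\cdot x_v$,
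\[
\sum_{uv\in E(S)}\rho_{uv}^2\le C|S|+\frac{e^d}n\sum_{uv\in\binom S2}\rho_{uv}^2 .
\]
\end{lemma}

\begin{proof}
Let $s=|S|$. If $s\le n/(11d^2)$, the left side is at most $2s$ by Lemma~\ref{lem:sparse}. So assume that $s$ is larger.

Let $m=\lceil d\rceil$. For a labeling $y:S\to\{\pm1\}^m$ put $F_{uv}=(y_u\cdot y_v)^2/(8m)$. For fixed $S$ and $y$, independence of the edges gives
\[
\E\exp\Big(\sum_{uv\in E(S)}F_{uv}\Big)\le\exp\Big(\frac dn\sum_{uv\in\binom S2}e^{F_{uv}}\Big).
\]
There are at most $(en/s)^s2^{sm}$ pairs $(S,y)$ with $|S|=s$. By Markov's inequality and a union bound, with high probability all pairs $(S,y)$ satisfy
\begin{equation}\label{eq:labels}
\sum_{uv\in E(S)}F_{uv}\le\frac dn\sum_{uv\in\binom S2}e^{F_{uv}}+s\Big(m+2\log\frac{en}s\Big).
\end{equation}

Fix such a graph. Let the $i$th coordinate of $y_u$ be the sign of $g_i\cdot x_u$, where $g_1,\dots,g_m$ are independent standard Gaussian vectors. Then $y_u\cdot y_v$ is a sum of $m$ independent signs of mean $\mu=\frac2\pi\arcsin\rho_{uv}$, and $\frac2\pi|\rho_{uv}|\le|\mu|\le|\rho_{uv}|$. Thus $\E F_{uv}\ge m\rho_{uv}^2/20$.

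Write $y_u\cdot y_v=m\mu+\xi$, so that $F_{uv}\le m\mu^2/4+\xi^2/(4m)$. Hoeffding's lemma gives $\E e^{z\xi}\le e^{mz^2/2}$, and averaging over Gaussian $z$ gives $\E e^{\xi^2/(4m)}\le\sqrt2$. By convexity,
\[
\E e^{F_{uv}}\le\sqrt2\,e^{m\rho_{uv}^2/4}\le\sqrt2\,(1+e^{m/4}\rho_{uv}^2).
\]
Average \eqref{eq:labels} over the $g_i$ and multiply by $20/m$. The lemma follows, since $\log(en/s)\le\log(11ed^2)=O(m)$ and $20\sqrt2\,e^{m/4}\le e^d$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:rank})
Let $k=\lceil e^d\rceil$, let $E'$ be the edge set of the subgraph, and let $\lambda_k$ be the $k$th largest eigenvalue of $J$. Let $\Pi$ be the projection onto the top $k$ eigenvectors. Then
\[
k\lambda_k\le\mathrm{tr}(J\Pi)\le2\sum_{uv\in E'}|\Pi_{uv}| .
\]
Put $w_u=\Pi_{uu}+k/n$, so that $\sum_uw_u=2k$. The matrix $\Pi+(k/n)I$ is positive definite, so the numbers $\rho_{uv}=\Pi_{uv}/\sqrt{w_uw_v}$, $u\ne v$, are inner products of unit vectors. Apply Lemma~\ref{lem:vectors} to the sets $\{u:w_u>z\}$ and integrate over $z>0$. Since $\sum_{u,v}\Pi_{uv}^2=k$ and $w_u\ge k/n$,
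\[
\sum_{uv\in E'}\rho_{uv}^2\min(w_u,w_v)\le2Ck+\frac{e^d}n\sum_{uv\in\binom V2}\frac{\Pi_{uv}^2}{\max(w_u,w_v)}\le(2C+1)k .
\]
Also $\sum_{uv\in E'}\max(w_u,w_v)\le2k\Delta$. By Cauchy-Schwarz, $\sum_{E'}|\Pi_{uv}|\le k\sqrt{2(2C+1)\Delta}$. Hence $\lambda_k\le C_0\sqrt\Delta$. The same argument applies to $-J$.
\end{proof}

\subsection{The Algorithm on the Whole Graph}

Fix $U\subset V$. A \emph{family} is a set of measures $\mu_h(\sigma)=\omega(\sigma)e^{h\cdot\sigma}/Z_\mu(h)$, $h\in\mathbb R^V$, with a common weight $\omega>0$. We say that it has \emph{variance at most $\chi$} if $\Var_{\mu_h}(f\cdot\sigma)\le\chi|f|^2$ for all $h$ and all $f$ supported on $U$. In the next two lemmas the rows of all matrices are supported on $U$. The first adapts \cite{BB} and the second adapts \cite{KLR}.

\begin{lemma}\label{lem:norm}
Suppose that the family $\mu$ has an FPRAS, a sampler and variance at most $2$, and let $\|M\|\le1/2$. Then the family $\nu$ with weight $\omega(\sigma)e^{|M\sigma|^2/2}$ has an FPRAS, a sampler and variance at most $4$.
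\end{lemma}

\begin{proof}
Draw $\sigma$ from $\nu_h$ and let $y$ be $M\sigma$ plus a standard Gaussian vector. Given $y$, the law of $\sigma$ is $\mu_{h+M^Ty}$. The density of $y$ is proportional to $e^{-|y|^2/2}Z_\mu(h+M^Ty)$. The Hessian of its negative logarithm is $I-\Cov(M\sigma\mid y)\succeq I/2$. By the Brascamp-Lieb inequality \cite{BL}, $\Var\,\varphi(y)\le2\E|\nabla\varphi(y)|^2$.

Take $\varphi(y)=\E[g(\sigma)\mid y]$. Its gradient is $\Cov(g,M\sigma\mid y)$, whose squared length is at most $\Var(g\mid y)/2$. It follows that
\[
\Var_{\nu_h}g\le2\,\E\Var(g\mid y)
\]
for every $g$. Linear $g$ gives the variance bound.

The same inequality says that the chain $\sigma\to y\to\sigma'$ has spectral gap at least $1/2$. This chain is reversible and has nonnegative spectrum, and each step takes one call to the sampler for $\mu$. Start it from $\mu_h$, whose density with respect to $\nu_h$ is at most $e^{n/8}$. It then mixes in $O(n+\log(1/\delta))$ steps.

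Finally, $Z_\nu(h)/Z_\mu(h)$ is the product over $0\le i<n$ of the mean of $e^{|M\sigma|^2/(2n)}$ in the model with $\sqrt{i/n}\,M$ in place of $M$. This function takes values in $[1,2]$, so the means can be estimated by sampling.
\end{proof}

\begin{lemma}\label{lem:lowrank}
Suppose that the family $\nu$, with weight $\omega$, has an FPRAS, a sampler and variance at most $4$. Let $N_+$ and $N_-$ have $O(1)$ rows and norm $O(1)$. Then the family with weight $\omega(\sigma)e^{|N_+\sigma|^2/2-|N_-\sigma|^2/2}$ has an FPRAS.
\end{lemma}

\begin{proof}
Let $Z_-(h)$ be the partition function when $N_+=0$. For every vector $z$,
\begin{equation}\label{eq:tilt}
Z_-(h)=\Phi(z)\;\E_{\nu_{h-N_-^Tz}}e^{-|N_-\sigma-z|^2/2},\qquad\Phi(z)=e^{|z|^2/2}Z_\nu(h-N_-^Tz).
\end{equation}
The minimizer $z_*$ of $\Phi$ equals the mean of $N_-\sigma$ under $\nu_{h-N_-^Tz_*}$, so $|z_*|=O(\sqrt n)$. By Jensen's inequality, the expectation in \eqref{eq:tilt} at $z_*$ is at least $\exp(-2\,\mathrm{tr}\,N_-N_-^T)=\Omega(1)$.

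The function $\log\Phi$ is $O(\sqrt n)$-Lipschitz on a ball of radius $O(\sqrt n)$, in a space of bounded dimension. Estimating $\Phi$ on a grid of polynomial size, we find $z$ with $\Phi(z)=O(\Phi(z_*))$. The left side of \eqref{eq:tilt} does not depend on $z$, so the expectation at this $z$ is also $\Omega(1)$. We estimate it by sampling. This gives an FPRAS for $Z_-$.

In general the partition function is a known constant times $\int e^{-|g|^2/2}Z_-(h+N_+^Tg)\,dg$. The integrand is a positive combination of standard Gaussian densities centered at the points $N_+\sigma$, which have length $O(\sqrt n)$. The dimension is bounded, so a Riemann sum with $(n/\delta)^{O(1)}$ terms has relative error at most $\delta$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:alg})
Let $d_0\ge5$ be such that $4de^{-3d/2}\le(11d^2)^{-9}$ for $d\ge d_0$. The conclusions of Lemmas~\ref{lem:sparse} and~\ref{lem:growth} and of Theorem~\ref{thm:rank} pass to subgraphs. So for $d<d_0$ they hold with $d_0$ in place of $d$. After decreasing $c$ we may therefore assume that $d\ge d_0$, and then $A\le25$.

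Let $U$ be the set of good vertices. It can be found in polynomial time. Indeed, if $v$ is bad then a shortest violating path from $v$ has length $O(\log n)$, because the union bound in Lemma~\ref{lem:growth} shows that with high probability no path of length at least $\log n$ is violating. The shorter paths can be enumerated: by Lemma~\ref{lem:growth}(a) and Lemma~\ref{lem:sparse} the degrees along each of them sum to $O(\log n)$, so there are polynomially many.

Let $H$ be the subgraph formed by the edges with a bad endpoint, and let $\mu$ be the family of Ising models which keep only the couplings on $H$. By Lemmas~\ref{lem:growth}(b) and~\ref{lem:sparse}, Proposition~\ref{prop:paths} applies to $H$ with $r=1$. With $D=A\log n$ it shows that $H$ has at most $n^{O(1)}((8A)^4\sqrt d)^t$ paths of length $t$. For small $c$, Lemma~\ref{lem:weitz}(b) gives an FPTAS and a sampler for $\mu$. For paths starting in $U$ we may take $D=0$. So by Lemma~\ref{lem:weitz}(a), if $f$ is supported on $U$ and $c$ is small,
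\[
\Var_{\mu_h}(f\cdot\sigma)\le|f|^2\Big(1+\sum_{t\ge1}(8A)^{5+4t}(\theta\sqrt d)^t\Big)\le2|f|^2 .
\]

The other couplings form a symmetric matrix $J_U$, supported on a graph of maximum degree at most $Ad$. They contribute $\sigma^TJ_U\sigma/2$ to the exponent. Let $\lambda=C_0\beta\sqrt{Ad}$, which is at most $1/8$ for small $c$. Separating the eigenvalues outside $[-\lambda,\lambda]$ and using Theorem~\ref{thm:rank}, we write
\[
J_U+\lambda I_U=M^TM+N_+^TN_+-N_-^TN_- .
\]
Here $\|M\|^2\le2\lambda\le1/4$, and $N_\pm$ have at most $2e^d$ rows and squared norm at most $\beta Ad$. The term $\lambda I_U$ multiplies $Z$ by a known constant. Lemmas~\ref{lem:norm} and~\ref{lem:lowrank} now give an FPRAS.

Fixing a spin amounts to setting its couplings to zero and shifting the fields of its neighbors, which leaves a $\beta$-bounded model on $G$. So we can estimate all conditional marginals and draw the spins one at a time, as in \cite{JVV}.
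\end{proof}

\subsection{Broadcasting on Galton-Watson Forests}

We turn to hardness. From now on $d\theta^2>1$, and we may assume $\gamma\le1/2$. Fix a rational $b<d$ with $b\theta^2>1$ and let $\ell=\lfloor\frac\gamma2\log_bn\rfloor$. Fix a rational $a>0$ such that $(b\theta^2)^\ell\ge n^{3a}$ for large $n$. Then $a\le\gamma/6$. Given a cubic graph $H$ on $m$ vertices, set
\[
n=\lceil m^{1/a}\rceil,\qquad K=2m,\qquad T=\lfloor n^{1-5a/2}b^{-\ell}\rfloor .
\]
These choices give
\begin{equation}\label{eq:param}
KTb^\ell=O(n^{1-3a/2}),\quad K=o(T),\quad n^{1-\gamma}=o(KT),\quad T\theta^{-2\ell}=o\big((Tb^\ell)^2/n\big).
\end{equation}

Take $K$ \emph{groups}, each consisting of $T$ independent Poisson$(b)$ Galton-Watson trees cut off at depth $\ell$. Let $\av\cdot$ denote expectation in the zero field Ising model on this forest with all couplings $+\beta$, or in two independent copies $\sigma,\sigma'$ of it. Thus the roots are uniform, and given the spin $\sigma_x$ of a parent, the spins of its children are independent with mean $\theta\sigma_x$. Let $V_i$ be the set of vertices of group $i$ at depth $\ell$, and define
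\[
X_i=\frac{\theta^{-\ell}}{|V_i|}\sum_{x\in V_i}\sigma_x,\qquad Q_i=\frac{\theta^{-\ell}}{|V_i|}\sum_{x\in V_i}\sigma_x\sigma'_x .
\]

\begin{lemma}\label{lem:trees}
There is an even, convex, differentiable function $\Lambda\not\equiv0$ such that, on events of probability $1-o(1)$, the following hold uniformly in $i$.
\begin{itemize}
\item[(i)] $T^{-1}\log\av{e^{sTX_i}}\to\Lambda(s)$ for every $s$.
\item[(ii)] For every $\eta>0$ there is $C_\eta$ such that, for large $n$ and all $s$, $T^{-1}\log\av{e^{sTX_i}}\le C_\eta|s|+\eta s^2$.
\item[(iii)] $T^{-1}\log\av{e^{sTQ_i}}\le o(1)s^2$ for all $s$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider one tree, not cut off, with root $o$. Let $M_x$ be the supremum over $j\ge0$ of $b^{-j}$ times the number of descendants $j$ generations below $x$. The branching process martingale is bounded in $L^4$, so $\E M_o^4<\infty$ by Doob's inequality. Therefore $R_j=(b\theta)^{-2j}\sum_{|x|=j}M_x^2$ has $L^2$ norm $O((b\theta^2)^{-j})$.

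Let $W_\ell=(b\theta)^{-\ell}\sum_{|x|=\ell}\sigma_x$. Fix the tree and reveal the spins level by level. After level $r\le\ell$, the conditional mean of $W_\ell$ is at most $\theta^{-r}M_o$ in absolute value. Revealing $\sigma_x$ at level $j$ changes the conditional mean by an amount lying in an interval of length at most $2(b\theta)^{-j}M_x$. By Hoeffding's lemma,
\begin{equation}\label{eq:mgf}
0\le\log\av{e^{sW_\ell}}\le|s|\theta^{-r}M_o+\frac{s^2}2\sum_{j>r}R_j .
\end{equation}
The products $\sigma_x\sigma_x'$ follow the same process with $\theta^2$ in place of $\theta$. So $W'_\ell=(b\theta)^{-\ell}\sum_{|x|=\ell}\sigma_x\sigma'_x$ satisfies
\begin{equation}\label{eq:mgf2}
\log\av{e^{sW'_\ell}}\le\frac{s^2}2\sum_{j=0}^\ell\theta^{2(\ell-j)}R_j .
\end{equation}
Because $b\theta^2>1$, the sum in \eqref{eq:mgf} tends to zero in $L^2$ as $r\to\infty$, and the sum in \eqref{eq:mgf2} does so as $\ell\to\infty$.

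Under the joint law of the tree and the spins, $W_\ell$ is the Kesten-Stigum martingale \cite{KS}. It is bounded in $L^2$, so it converges to a limit $W$ with $\E W^2\ge1$. By \eqref{eq:mgf} applied with $2s$, the variables $e^{sW_\ell}$ are uniformly integrable given the tree. Hence $\log\av{e^{sW_\ell}}\to\log\av{e^{sW}}$ almost surely, and in $L^2$ by \eqref{eq:mgf}. Put $\Lambda(s)=\E\log\av{e^{sW}}$. As a finite average of smooth, even, convex functions it is differentiable, even and convex. It is nonzero because $W$ is.

Now average over the $T$ trees of a group. By Chebyshev's inequality, the average of a quantity bounded in $L^2$ misses its mean by a fixed amount with probability $O(1/T)$. Since $K=o(T)$, we may take a union bound over the groups. Apply this to $\log\av{e^{sW_\ell}}$ for rational $s$, to the coefficients in \eqref{eq:mgf} and \eqref{eq:mgf2}, and to $b^{-\ell}$ times the size of level $\ell$. The last gives $|V_i|=(1+o(1))Tb^\ell$. A diagonal argument and convexity in $s$ complete the proof.
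\end{proof}

Below we fix a forest for which Lemma~\ref{lem:trees} holds. Averaging (ii) and (iii) over Gaussian $s$ shows that, for every fixed $\lambda>0$ and large $n$,
\begin{equation}\label{eq:square}
\av{e^{\lambda TX_i^2}}\le e^{C(\lambda)T},\qquad\av{e^{\lambda TQ_i^2}}\le2 .
\end{equation}

\subsection{The Free Energy of a Linked Forest}

Identify the groups with the vertices of two copies of $H$. Let $\alpha,\kappa>0$ be constants to be chosen. Put $w_{ij}=\alpha$ on the edges of each copy, $w_{ij}=\kappa$ between the two copies of a vertex, and $w_{ij}=0$ otherwise. Let $w=\sum_{i<j}w_{ij}=K(\kappa+3\alpha)/2$.

A random \emph{link} is obtained by choosing a type $\{i,j\}$ with probability $w_{ij}/w$, and then uniform vertices $x\in V_i$ and $y\in V_j$. Take $L=\lceil wT\theta^{-2\ell-3}\rceil$ independent links $(x_l,y_l)$ and set
\[
Y=\Big\langle\prod_{l=1}^L(1-\theta^3\sigma_{x_l}\sigma_{y_l})\Big\rangle .
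\]
In this subsection $\E$ averages over the links only. Thus
\[
\E Y=\av{(1-u)^L},\qquad u=\frac{\theta^{2\ell+3}}w\sum_{i<j}w_{ij}X_iX_j .
\]
We will use that $|u|\le\theta^3$, that $L\theta^{2\ell}/K=O(T)$, and that $\sum_{i<j}(w_{ij}/w)|z_iz_j|\le|z|^2/K$ for $z\in\mathbb R^K$.

\begin{lemma}\label{lem:quenched}
$\E|\log Y-\log\E Y|=o(KT)$.
\end{lemma}

\begin{proof}
Let $Y_s=\av{(1-u)^{L-s}\prod_{l\le s}(1-\theta^3\sigma_{x_l}\sigma_{y_l})}$, so that $Y_0=\E Y$ and $Y_L=Y$. For $s<L$ define $Y_s'$ in the same way with one factor $1-u$ removed. Let $\av\cdot_s$ be the Gibbs measure whose partition function is $Y'_s$, and let
\[
g=\max_s\E\av{|Q|^2}_s .
\]
Put $\xi=\av{\sigma_{x_{s+1}}\sigma_{y_{s+1}}}_s$ and let $\E'$ average over link $s+1$. Then $Y_{s+1}=Y'_s(1-\theta^3\xi)$ and $Y_s=Y'_s(1-\theta^3\E'\xi)$. Writing $\xi^2$ as an expectation over two copies gives $\E'\xi^2\le\theta^{2\ell}\av{|Q|^2}_s/K$. By Taylor's theorem, $\log Y_s-\E'\log Y_{s+1}=O(\E'\xi^2)$. Summing, we find a constant $C_1$ such that for all $s$,
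\begin{equation}\label{eq:gap}
\E\log Y_s\ge\log\E Y-C_1Tg .
\end{equation}

It remains to bound $g$. Let $X'$ and $u'$ refer to the second copy. The mean over one link of $(1-\theta^3\sigma_x\sigma_y)(1-\theta^3\sigma'_x\sigma'_y)$ is at most $\exp\big(\theta^{2\ell}(|X|^2+|X'|^2+|Q|^2)/K\big)$, and so is $(1-u)(1-u')$. Hence for every fixed $\lambda$ and large $n$,
\[
\E\Big[(Y'_s)^2\av{e^{\lambda T|Q|^2}}_s\Big]\le\Big\langle e^{C_2T(|X|^2+|X'|^2)+(\lambda+C_2)T|Q|^2}\Big\rangle\le e^{C_3KT}.
\]
The last step uses independence of the groups, Cauchy-Schwarz and \eqref{eq:square}. The constant $C_3$ does not depend on $\lambda$. By Jensen's inequality,
\[
2\,\E\log Y_s'+\lambda T\,\E\av{|Q|^2}_s\le C_3KT .
\]
Now $Y_s'\ge Y_s/2$, and $\E Y\ge1$ by convexity since $\av u=0$. So \eqref{eq:gap} gives $(\lambda-2C_1)Tg\le C_3KT+2$. As $\lambda$ is arbitrary, $g=o(K)$.

Thus $\E\log Y\ge\log\E Y-o(KT)$. The positive part of $\log(Y/\E Y)$ has mean at most one, and the lemma follows.
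\end{proof}

Let $\mathrm{mc}(H)$ be the number of edges in a maximum cut of $H$.

\begin{lemma}\label{lem:cut}
For every $\zeta>0$ there are rational $\alpha,\kappa>0$ and constants $c_0$ and $c_1>0$, not depending on $H$, such that for large $n$
\[
\Big|\frac{\log\E Y}{KT}-c_0-c_1\frac{\mathrm{mc}(H)}m\Big|\le c_1\zeta .
\]
\end{lemma}

\begin{proof}
Let $I(x)=\sup_s(sx-\Lambda(s))$. By Lemma~\ref{lem:trees}(i) and the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}, $X_i$ satisfies a large deviation principle with speed $T$ and rate $I$, along any choice of $i=i(n)$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ}, whose moment condition is supplied by \eqref{eq:square}, gives
\begin{equation}\label{eq:varadhan}
T^{-1}\log\av{e^{T\psi(X_i)}}\to\max(\psi-I)
\end{equation}
for continuous $\psi$ of at most quadratic growth.

By Lemma~\ref{lem:trees}(ii), $I(x)/x^2\to\infty$ as $|x|\to\infty$. Since $\Lambda\not\equiv0$, $I$ is finite at some $x\ne0$. So $F(\kappa)=\max_x(\kappa x^2/2-I(x))$ is finite, convex, and positive for large $\kappa$. Choose a point $\kappa_0$ where $F$ is positive and differentiable. Every maximizer at $\kappa_0$ has $x^2/2=F'(\kappa_0)$, so the maximizers are $\pm x_*$ for a single $x_*>0$. Let $\alpha$ be small and let $\kappa$ be a rational within $\alpha^2$ of $\kappa_0$. Put
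\[
\Gamma=\alpha x_*^2\Big(\frac{2\,\mathrm{mc}(H)}m-\frac32\Big).
\]

For the upper bound, let $s_i\in\{\pm1\}$ be the sign of $X_i$ and let $e(x)=\big||x|-x_*\big|$. On pairs of weight $\kappa$ use $-X_iX_j\le(X_i^2+X_j^2)/2$. On pairs of weight $\alpha$ use
\[
-X_iX_j\le-x_*^2s_is_j+x_*\big(e(X_i)+e(X_j)\big)+\tfrac12\big(e(X_i)^2+e(X_j)^2\big).
\]
This gives
\[
-\sum_{i<j}w_{ij}X_iX_j\le K\Gamma+\sum_i\psi(X_i),\qquad\psi(x)=\frac{\kappa x^2}2+3\alpha\Big(x_*e(x)+\frac{e(x)^2}2\Big).
\]
By $1-u\le e^{-u}$ and \eqref{eq:varadhan}, $(KT)^{-1}\log\E Y\le\Gamma+\max(\psi-I)+o(1)$. As $\alpha\to0$ the maximizers of $\psi-I$ stay bounded. Since $I$ is lower semicontinuous they approach $\pm x_*$, where $e$ vanishes. Hence $\max(\psi-I)\le F(\kappa_0)+o(\alpha)$.

For the lower bound, let $s$ be a maximum cut on the first copy of $H$ and its negative on the second. For fixed $\eta>0$, the event that $|X_i-x_*s_i|<\eta$ for all $i$ has probability at least $\exp(-KT(I(x_*)+o(1)))$. On this event $u=O(\theta^{2\ell})$, so
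\[
(1-u)^L\ge\exp\big(KT(\kappa x_*^2/2+\Gamma-O(\eta)-o(1))\big).
\]
Letting $\eta\to0$ gives $(KT)^{-1}\log\E Y\ge\Gamma+F(\kappa_0)-O(\alpha^2)-o(1)$.

The lemma follows with $c_1=2\alpha x_*^2$ and $c_0=F(\kappa_0)-\frac32\alpha x_*^2$, once $\alpha$ is small enough.
\end{proof}

\subsection{Proof of the Hardness Results}

It remains to find a linked forest as an induced subgraph of $G$.

\begin{lemma}\label{lem:embed}
Let $J$ be the antiferromagnet or the spin glass on $G=G(n,d/n)$. There is a randomized polynomial time algorithm which, given $(G,J)$ and $H$, outputs a set $S$ with $|S|\le n^{1-a}$ and the following property. If $Z_S$ is the zero field partition function of $G[S]$, then the law of
\[
2^{-|S|}(\cosh\beta)^{-|E(S)|}Z_S
\]
is within total variation distance $o(1)$ of the law of $Y$, with both the forest and the links random.
\end{lemma}

\begin{proof}
We grow a forest of depth $\ell+1$, revealing pairs of vertices of $G$ as needed. Call its vertices at depth $\ell+1$ \emph{tips}. All vertices start in a \emph{pool}. We give up and output the empty set if more than $n^{1-a}$ vertices leave the pool. First take vertices from the pool one at a time, keeping those with no edge to the ones already kept, until there are $KT$ roots.

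Now process the vertices of depth at most $\ell$, level by level across all the trees. To process $x$, go through the pool and reveal each pair $xy$. If it is an edge, remove $y$ from the pool and reveal its pairs with all other current forest vertices that are not tips. Call $y$ \emph{eligible} if none of these is an edge. Given the past, each $y$ is eligible with a known probability $(1-o(1))d/n$. Let $n'=\lfloor n\sqrt{b/d}\rfloor$. Since $b<d$, we can use extra coins so that each of the first $n'$ pool vertices is eligible and accepted as a child of $x$ with probability exactly $b/n'$. We accept no others.

The offspring numbers are then independent with law $\mathrm{Bin}(n',b/n')$, which is within $O(1/n)$ of Poisson$(b)$. By \eqref{eq:param}, the expected number of vertices leaving the pool is $O(n^{1-3a/2})$. So up to an error $o(1)$ in total variation we do not give up, and the trees are independent Poisson$(b)$ trees. The only further edges of $G$ among their vertices join two tips, and no pair of tips has been revealed.

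List the tips of each group in a uniformly random order. Condition on the first $\ell$ levels and on the number of tips in each group. Because the offspring law is Poisson, the parents of the listed tips of group $i$ are independent and uniform in $V_i$. Now reveal the graph on the tips, which is independent of these parents. Call one of its edges \emph{usable} if it is an isolated edge of that graph, and the couplings on the path through it from root to root have negative product. That path has $2\ell+3$ edges, so for the antiferromagnet the sign is always negative. For the spin glass it is an independent fair coin, thanks to the middle edge. In both cases usability is independent of the parents.

With high probability every group has $(1+o(1))Tb^{\ell+1}$ tips. The number of edges of a given type $\{i,j\}$ with the right sign is then binomial, with mean of order $(Tb^\ell)^2/n$. The expected number which are not isolated is smaller by a factor $O(n^{-3a/2})$. There are $O(n^a)$ types. By the Chernoff and Markov inequalities, with high probability each type has $\Omega((Tb^\ell)^2/n)$ usable edges.

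Draw $L$ independent types with probabilities $w_{ij}/w$, and for each select the first unused usable edge of that type. With high probability each type is drawn $O(T\theta^{-2\ell})$ times, so by \eqref{eq:param} the supply suffices. The parents of the selected pairs of tips are then independent random links.

Let $S$ consist of the first $\ell$ levels, including the roots, and the selected tips. Then $G[S]$ is the forest of depth $\ell$ together with a path of three edges for each link. Relabel spins so that all tree edges have coupling $+\beta$. The middle edge of each link then has coupling $-\beta$. Write $e^{\pm\beta\sigma_x\sigma_y}=(1\pm\theta\sigma_x\sigma_y)\cosh\beta$. Averaging over the two tips of a link $(x,y)$ leaves the factor $1-\theta^3\sigma_x\sigma_y$. Hence $Z_S=2^{|S|}(\cosh\beta)^{|E(S)|}Y$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:sharp}(b))
There is $\zeta>0$ such that estimating $\mathrm{mc}(H)$ within $\pm2\zeta m$ is NP-hard for cubic graphs $H$ on $m$ vertices \cite{BK}. Take $\alpha,\kappa,c_0,c_1$ from Lemma~\ref{lem:cut}. The last two are needed only to a fixed accuracy, so they can be built into the reduction.

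Given $H$, sample $(G,J)$, construct $S$ by Lemma~\ref{lem:embed}, and run the assumed algorithm on $G[S]$, taking the median of repeated runs. With probability $1-o(1)$ we obtain $\log Y$ within $\pm n^{1-\gamma}$, which is $o(KT)$ by \eqref{eq:param}. By Lemmas~\ref{lem:trees}, \ref{lem:quenched} and~\ref{lem:cut}, this determines $\mathrm{mc}(H)$ within $\pm2\zeta m$ with probability $1-o(1)$. Since $n$ is polynomial in $m$, we get $\mathrm{NP}\subset\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:hard})
Given $S$, put $h_v=n^2$ for $v\notin S$, and $h_v=-\sum_{u\notin S}J_{uv}$ for $v\in S$. Except with probability $o(1)$ under the Gibbs measure, all spins outside $S$ are $+1$. In that case their effect on $S$ is cancelled by the field. Therefore
\[
\log Z=n^2(n-|S|)+\sum_{uv\in E(V\setminus S)}J_{uv}+\log Z_S+o(1).
\]
So an algorithm for all fields would estimate $\log Z_S$ for all $S$. This contradicts Theorem~\ref{thm:sharp}(b), applied with $\gamma/2$.
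\end{proof}

\end{document}
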